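# A Short Proof of Posterior Regularity for the Size of a Sampled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden network is often estimated by a posterior mean, so it matters whether the posterior moments are finite. Chen, Karbasi and Crawford stated a sufficient condition for a stochastic blockmodel observed through a random induced subgraph and the degrees of its vertices. In this paper we replace their proof by two short steps: Markov's inequality and a telescoping product. The published statement turns out to be false in certain boundary cases, and we give counterexamples. Our argument yields a necessary and sufficient condition, so it covers every data set and beta prior for which the published statement is true. We also give a short proof of their bias theorem for the network scale-up estimator.

## 1 Introduction

A survey of a hidden network reveals a few vertices, the links among them, and the number of links that leave the sample. Such data can be explained by a small dense network or by a large sparse one. The posterior distribution of the network size $N$ may therefore have a heavy tail, and an average computed by a Monte Carlo sampler may be estimating an infinite quantity. This difficulty has been studied in several settings.

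**Binomial counts.** Kahn [8] showed that the priors govern the posterior tail of an unknown number of binomial trials.

**Hidden populations.** Crawford, Wu and Heimer [4] gave moment conditions for respondent-driven sampling. Gopalaswamy and Delampady [5] gave conditions for posterior propriety in capture–recapture models. Both treat a single unknown size and use gamma-function asymptotics.

**Networks with communities.** Chen, Karbasi and Crawford [1] introduced the estimator PULSE for the stochastic blockmodel, where there are $K$ unknown sizes. Their main theorem [1, Theorem 2] gives a condition for the posterior moments of $N$ to exist. Their proof, the only one we know, introduces the unobserved types of the edges leaving the sample. It then evaluates a product of beta integrals, applies Wendel's limit for gamma ratios, and cancels the resulting powers against binomial coefficients in a long chain of estimates.

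In this paper, we use only the *total* number of edges leaving the sample. This removes the latent variables, the binomial coefficients and the gamma asymptotics. One telescoping product then bounds the sum over all community sizes.

The main theorem of [1] cannot be proved exactly as printed, because it has counterexamples (Section 4.2). We prove the strongest true version for bounded priors on the sizes (Theorem 2), and show that its hypothesis is necessary (Theorem 3). If every community appears in the sample, the printed statement follows unchanged in each of these cases:

- the prior on the sizes is proper;
- the priors on the edge probabilities are uniform;
- each community contains a sampled edge.

The tools are classical. The exponential form of Markov's inequality is the method of Chernoff [3]. Ordering the variables and testing one inequality for each subset is the power-counting method of Weinberg [10] and Hepp [6]; see Panzer [9] for a modern account. A criterion of similar form for posterior moments in binary regression appears in [11]. We use no theorem from these works or from [1]. The appendix contains the proofs of the three theorems.

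## 2 Problem Formulation

We use the model of [1]. The graph $G$ has $N$ vertices, each with a type $t(v)\in\{1,\dots,K\}$. Vertices of types $i$ and $j$ are adjacent with probability $p_{ij}=p_{ji}$, independently over pairs. A set $W$ of $n\ge1$ vertices is drawn uniformly, independently of the edges. The data $\mathbf D$ are the induced subgraph $G(W)$ together with the type $t(v)$ and total degree $d(v)$ of each $v\in W$.

Write $V_i$ for the number of sampled vertices of type $i$, and $E_{ij}=E_{ji}$ for the number of edges of $G(W)$ between types $i$ and $j$. The unknown is $\tilde N=(\tilde N_1,\dots,\tilde N_K)\in\mathbb Z_{\ge0}^K$, which counts the unsampled vertices of each type. Thus $N=n+\sum_i\tilde N_i$.

An edge is *pendant* if exactly one of its ends lies in $W$. The data determine the number $\tilde d(v)$ of pendant edges at each $v\in W$. Let $U$ be the total number of pendant edges. The number of possible pendant edges of each type is

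$$
m_{ii}=V_i\tilde N_i,\qquad m_{ij}=V_i\tilde N_j+V_j\tilde N_i\quad(i<j).
$$

**Problem 1.** Given $\mathbf D$, a prior and a real number $r\ge0$, decide whether $N$ has a finite $r$-th posterior moment.

## 3 Network Scale-Up Estimator

The benchmark in [1] is $\hat N_{NS}=n\sum_{v\in W}d(v)/(2E_S)$, where $E_S$ is the number of edges of $G(W)$. The analysis of its bias there treats $U$ and $E_S$ as independent, which for $K>1$ is justified only conditionally on $W$. Adding one random vertex to the sample avoids this step and gives bounds in both directions. Section 4 does not depend on this result.

**Theorem 1 (Proof in Appendix).** *Suppose that all $p_{ij}\ge\rho>0$ and that $2\le n<N$. Put $\eta_n=(n+1)e^{-\rho^2n(n-1)/4}$. Then*

$$
(1-n\eta_n)\,\frac{N-n}{n-1}\;\le\;\mathbb E[\hat N_{NS}\mid E_S>0]-N\;\le\;\Big(\frac4\rho+n^3\eta_n\Big)\frac{N-n}{n-1}.
$$

For fixed $\rho$ and large $n$, the bias is therefore positive and at least $(1-o(1))(N/n-1)$, as asserted in [1, Theorem 1]. The meaning of asymptotic unbiasedness depends on how $N$ grows with $n$, which [1] leaves open, as noted in [2]. By Theorem 1, the relative bias is $O(1/n)$ uniformly in $N$, and the bias itself tends to zero exactly when $n/N\to1$.

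## 4 Main Results

Give $\tilde N$ a prior weight $\phi(\tilde N)\ge0$, possibly improper. Independently, give the $p_{ij}$ with $i\le j$ independent $\mathrm{Beta}(\alpha_{ij},\beta_{ij})$ priors. (The statement in [1] writes $i<j$, but its hypothesis and proof use the diagonal parameters too.) All parameters are symmetric in $i,j$. As in [1], the likelihood is conditional on the sampled types.

After $G(W)$ is observed, the $p_{ij}$ are independent $\mathrm{Beta}(a_{ij},b_{ij})$ variables, where

$$
a_{ij}=E_{ij}+\alpha_{ij}
$$

and $b_{ij}$ is $\beta_{ij}$ plus the number of non-adjacent sampled pairs of type $(i,j)$. Let $L_{\neg W}(\tilde N,p)$ be the probability, given $\tilde N$ and $p$, that all pendant degrees take their observed values. Let $L(\tilde N)$ be its average over these updated beta distributions. The posterior is proportional to $\phi L$, which we assume is not identically zero. Since $N\ge1$, the posterior is proper with a finite $r$-th moment exactly when

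$$
\mu_r=\sum_{\tilde N}N^r\phi(\tilde N)L(\tilde N)<\infty .
$$

With $\lambda=\min_i\sum_j a_{ij}$, the assertion of [1, Theorem 2] is

$$
\phi\text{ bounded and }\lambda>r+1\quad\Longrightarrow\quad\mu_r<\infty. \tag{$*$}
$$

This condition tests one community at a time. The exact condition also tests sets of communities that grow together.

Say that a set $S$ of types *touches* the pair $(i,j)$, $i\le j$, if some $\tilde N_k$ with $k\in S$ has a nonzero coefficient in $m_{ij}$. When every type is sampled, this just means that $i\in S$ or $j\in S$. Define

$$
\lambda(S)=\sum_{i\le j:\ S\text{ touches }(i,j)}a_{ij}.
$$

**Theorem 2 (Proof in Appendix).** *If $\phi$ is bounded and*

$$
\lambda(S)>r+|S|\quad\text{for every nonempty }S\subseteq\{1,\dots,K\}, \tag{1}
$$

*then the posterior is proper and the $r$-th posterior moment of $N$ is finite.*

**Theorem 3 (Proof in Appendix).** *If (1) fails, then $\mu_r=\infty$ for $\phi\equiv1$.*

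Hence, whenever the data and beta priors make $\mu_r$ finite for all bounded $\phi$, Theorem 2 proves it. The first step of its proof is the following bound, which does not require (1):

$$
L(\tilde N)\le C\prod_{i\le j}(1+m_{ij})^{-a_{ij}}. \tag{2}
$$

Here and below, $C$ and $c$ denote positive constants that do not depend on $\tilde N$ and may change from one use to the next.

### 4.1 Erdős–Rényi Model

When $K=1$, the bound (2) gives $L(\tilde N)\le CN^{-\lambda}$, and (1) reads $\lambda>r+1$. So $(*)$ reduces to the convergence of $\sum_N N^{r-\lambda}$. It is true as printed, and it is sharp by Theorem 3.

### 4.2 General Stochastic Blockmodel

We now express the result in terms of the single number $\lambda$.

**Corollary.** *Suppose that every type is sampled. Then $\mu_r<\infty$ in each of the following cases.*

*(a) $\phi$ is bounded, $\lambda>r+1$, and $a_{ii}\ge1$ for all types $i$ with at most one exception.*

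*(b) $\phi$ is bounded and $\lambda\ge r+2$.*

*(c) $\phi$ is summable and $\lambda\ge r$.*

*Proof.* Here $\lambda=\min_k\lambda(\{k\})$.

(a) Given $S$, choose $k\in S$, taking the exceptional type if $S$ contains it. Then
$$\lambda(S)\ge\lambda(\{k\})+\sum_{i\in S\setminus\{k\}}a_{ii}>r+|S|.$$

(b) Singletons satisfy (1). The sum $\sum_{k\in S}\lambda(\{k\})$ counts each touched pair at most twice and each touched diagonal pair once. So for $|S|\ge2$ we have $\lambda(S)>|S|\lambda/2\ge r+|S|$.

(c) Keep in (2) only the pairs containing a type $k$ with largest $\tilde N_k$. This gives $L(\tilde N)\le C(1+\tilde N_k)^{-\lambda}\le CN^{-\lambda}$, so $N^rL(\tilde N)$ is bounded. ∎

Parts (a) and (c) give the three cases listed in the introduction. The next two examples show that $(*)$ is false without some qualification. Both have $K=2$, $r=2$ and all $\beta_{ij}=1$.

**Two communities growing together.** Let the sample consist of two adjacent vertices, one of each type, with no pendant edges. For $0<\delta<1$, take $\alpha_{11}=\alpha_{22}=\delta$, $\alpha_{12}=3-2\delta$ and $\phi\equiv1$. Then $\lambda=4-\delta>3$, so $(*)$ predicts a finite variance. But $\lambda(\{1,2\})=4$. By Theorems 2 and 3, the posterior is proper and has finite mean and infinite variance.

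This can also be checked directly. In terms of the beta function,

$$
L(\tilde N)\propto \mathrm B(\delta,1+\tilde N_1)\,\mathrm B(\delta,1+\tilde N_2)\,\mathrm B(4-2\delta,1+\tilde N_1+\tilde N_2).
$$

This has order $T^{-4}$ on the box $[T,2T)^2$, so each dyadic box contributes at least a positive constant to $\mu_2$. Letting $\delta\to1$ and $\delta\to0$ shows that neither the threshold $a_{ii}\ge1$ in (a) nor the constant $2$ in (b) can be lowered.

The faulty step in [1] is the inequality that introduces the constant $C_3$. In the notation used there, it bounds $(\theta_{ij}+\tilde N_iV_j+\tilde N_jV_i)^{-\eta_{ij}}$ by a constant times

$$
(\theta_{ij}+2\tilde N_iV_j)^{-\eta_{ij}}(\theta_{ij}+2\tilde N_jV_i)^{-\eta_{ij}}.
$$

This fails as $\tilde N_i=\tilde N_j\to\infty$.

**An unsampled community.** Let the sample be one isolated vertex of type 1, and take $\alpha_{11}=\alpha_{22}=3$ and $\alpha_{12}=1$. Then $\lambda=4$, but $L(0,x)=1/(1+x)$. So $\mu_2=\infty$ even for the summable prior $\phi=(1+\tilde N_1)^{-2}(1+\tilde N_2)^{-2}$. The need to sample every type is mentioned informally in [1], but is not a hypothesis of the theorem there.

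## 5 Conclusion

Posterior regularity for the network size follows from one tail bound on the number of pendant edges and one telescoping product. The resulting condition is exact, and it does not involve the pendant degrees or the parameters $\beta_{ij}$. It confirms the theorem of Chen, Karbasi and Crawford in the standard cases and identifies the cases in which that theorem must be corrected.

## Appendix

### Table of Notation

| Symbol | Meaning |
|---|---|
| $N$, $n$ | population size, sample size |
| $V_i$, $\tilde N_i$ | numbers of sampled and unsampled vertices of type $i$ |
| $E_S$, $U$ | numbers of sampled and pendant edges |
| $m_{ij}$ | number of possible pendant edges of type $(i,j)$ |
| $a_{ij}$ | $E_{ij}+\alpha_{ij}$ |
| $\lambda(S)$ | sum of $a_{ij}$ over the pairs touched by $S$ |
| $r$ | order of the moment (called $n$ in [1, Theorem 2]) |

### Proof of Theorem 1

As in [1], we use Jensen's inequality and Hoeffding's inequality [7]. The latter states that a sum $X$ of $m$ independent Bernoulli variables satisfies $\Pr[X\le\mathbb EX-s]\le e^{-2s^2/m}$ for $s>0$.

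Choose $w$ uniformly outside $W$. Let $H=G(W\cup\{w\})$ have $M$ edges, and let $\Delta$ be the degree of $w$ in $H$. Then $E_S=M-\Delta$ and $U=(N-n)\,\mathbb E[\Delta\mid G,W]$. Since $\hat N_{NS}=n+nU/(2E_S)$,

$$
\mathbb E[\hat N_{NS}\mid E_S>0]-N=(N-n)\Big(\frac{nR}{2}-1\Big),\qquad R=\mathbb E\Big[\frac{\Delta}{E_S}\,\Big|\,E_S>0\Big]. \tag{3}
$$

Let $A$ be the event that every $n$ vertices of $H$ span at least $\frac\rho2\binom n2$ edges. It depends only on $H$ and implies $E_S>0$. Hoeffding's inequality, conditional on the vertex set of $H$, and a union bound give
$$\Pr[A\mid E_S>0]\ge\Pr[A]\ge1-\eta_n.$$

Given $H$, the vertex $w$ is uniform among its $n+1$ vertices, whose degrees sum to $2M$. So on $A$ the ratio $z=\Delta/M$ has conditional mean $2/(n+1)$. Also, on $A$,

$$
\frac{\Delta}{E_S}=\frac z{1-z}=z\Big(1+\frac{\Delta}{E_S}\Big)\le z\Big(1+\frac4{\rho(n-1)}\Big).
$$

Jensen's inequality for the convex function $z/(1-z)$ gives $\mathbb E[\Delta/E_S\mid H]\ge2/(n-1)$ on $A$. Off $A$, we have $0\le\Delta/E_S\le n$ whenever $E_S>0$. Therefore

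$$
(1-\eta_n)\frac2{n-1}\le R\le\frac2{n+1}\Big(1+\frac4{\rho(n-1)}\Big)+n\eta_n .
$$

Substituting in (3) gives both bounds. ∎

### Proof of Theorem 2

**Step 1: the likelihood.** Given $\tilde N$ and $p$, the total $U$ is a sum of independent $\mathrm{Binomial}(m_{ij},p_{ij})$ variables. Let $u$ be its observed value. By Markov's inequality,

$$
L_{\neg W}(\tilde N,p)\le\Pr[U\le u]\le2^u\,\mathbb E[2^{-U}]=2^u\prod_{i\le j}(1-p_{ij}/2)^{m_{ij}} .
$$

The density of $q\sim\mathrm{Beta}(a,b)$ is at most $Cq^{a-1}$ on $(0,\tfrac12]$. So for $m\ge1$,

$$
\mathbb E[(1-q/2)^m]\le C\int_0^\infty q^{a-1}e^{-mq/2}\,dq+e^{-m/4}\le C(1+m)^{-a}.
$$

The final bound also holds for $m=0$. Averaging over the independent $p_{ij}$ proves (2).

**Step 2: the sum.** By (1), there is $\varepsilon>0$ with $\lambda(S)\ge r+(1+\varepsilon)|S|$ for all nonempty $S$. Fix $\tilde N$, put $x_k=1+\tilde N_k$, and label the types so that $x_1\ge\dots\ge x_K$. Set $x_{K+1}=1$ and $S_l=\{1,\dots,l\}$.

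If $S_k$ is the first of these sets to touch $(i,j)$, then $1+m_{ij}\ge x_k=\prod_{l=k}^K x_l/x_{l+1}$. This product runs over exactly those $l$ for which $S_l$ touches $(i,j)$. An untouched pair has $1+m_{ij}=1$. Since every ratio $x_l/x_{l+1}$ is at least $1$,

$$
\prod_{i\le j}(1+m_{ij})^{a_{ij}}
\ge\prod_{l=1}^K\Big(\frac{x_l}{x_{l+1}}\Big)^{\lambda(S_l)}
\ge\prod_{l=1}^K\Big(\frac{x_l}{x_{l+1}}\Big)^{r+(1+\varepsilon)l}
=x_1^{\,r}\prod_{l=1}^Kx_l^{1+\varepsilon}.
$$

As $N\le(n+K)x_1$, the bound (2) gives $N^rL(\tilde N)\le C\prod_lx_l^{-1-\varepsilon}$. This inequality does not depend on the labelling, so it holds for every $\tilde N$. Hence

$$
\mu_r\le C\,(\sup\phi)\Big(\sum_{x\ge1}x^{-1-\varepsilon}\Big)^K<\infty. \qquad ∎
$$

### Proof of Theorem 3

Suppose that $S$ is nonempty and $\lambda(S)\le r+|S|$. For a large integer $T$, consider the $T^{|S|}$ vectors with $T\le\tilde N_k<2T$ for $k\in S$ and $\tilde N_k=0$ otherwise. The constants below do not depend on $T$.

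A $\mathrm{Beta}(a,b)$ density is at least $cq^{a-1}$ on $(0,\tfrac12]$. So with probability at least $cT^{-\lambda(S)}$, we have $p_{ij}\in[1/T,2/T]$ for every pair touched by $S$.

For such $p$, each sampled vertex has between $T$ and $2KT$ possible pendant edges, each present with probability in $[1/T,2/T]$. For fixed $d$, it has exactly $d$ pendant edges with probability at least

$$
\binom Td\,T^{-d}\,(1-2/T)^{2KT},
$$

which tends to $e^{-4K}/d!>0$ as $T\to\infty$. The pendant degrees are independent given $p$, so $L_{\neg W}(\tilde N,p)\ge c$. Thus $L(\tilde N)\ge cT^{-\lambda(S)}$.

Since $N\ge T$, these vectors contribute at least $cT^{r+|S|-\lambda(S)}\ge c$ to $\mu_r$ when $\phi\equiv1$. The sets of vectors are disjoint as $T$ runs through the powers of two, so $\mu_r=\infty$. ∎
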